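# On Nanopore Channels Below the Noise Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noisy nanopore channel (NNC) repeats each $\tau$-mer of a strand a random number $K$ of times and passes the copies through a memoryless channel $W$. We ask how much information survives when $W$ is so noisy that the boundaries between $\tau$-mers cannot be detected. We fix the base alphabet, $\tau$, and a law for $K$ with span one and an exponential moment, and let the squared Hellinger diameter $\rho$ of $W$ tend to zero. We first show that, up to $o(\rho)$, the capacity is $\mathbb E[K]$ times that of a memoryless channel whose inputs are the cycles of the de Bruijn graph. A similar formula holds for first-order Markov inputs. For erasure noise it counts necklaces, and it falls short of the capacity by a constant factor exactly when $\tau\ge3$. We then show that every fixed irreducible, aperiodic Markov input has information rate $\mathbb E[K]^4\Gamma^2/(12\operatorname{Var}K)+o(\rho^2)$, for an explicit $\Gamma=O(\rho)$. The constant $1/12$ comes from the Kardar–Parisi–Zhang (KPZ) equation.

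## I. Introduction

A nanopore sequencer samples a current that depends on the $\tau$ bases inside the pore, while the strand advances at an irregular pace. Following early models [4], McBain, Viterbo, and Saunderson described this process by the NNC [2] and proved a coding theorem for its Markov inputs [3]. Rates for measured pore models are evaluated in [5], [6].

Rameshwar and Weinberger [1] gave general bounds on the Markov-constrained capacity, among them the upper bound $\mathbb E[K]\,\mathsf C(W)$, where $\mathsf C(W)$ is the capacity of $W$. They also showed that fast enough sampling lets a change-point detector segment the output. The lower bounds of [1] and [6] subtract a penalty for segmentation, so they are informative when the boundaries can be located fairly well.

In this paper, we ask what remains when the boundaries cannot be located at all. In particular, can a receiver without a clock still collect the $\mathbb E[K]\,\mathsf C(W)$ nats per base that very noisy samples contain? We answer this for arbitrary memoryless noise, under the assumptions stated in the abstract.

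The answer has two parts. An optimized input retains a rate of first order in the signal strength, but only through *averages of $W$ around cycles* of the de Bruijn graph. The bound of [1] is therefore loose in general, and the restriction to first-order Markov inputs can cost a further constant factor. A fixed input, such as uniformly random DNA, retains nothing at first order, and we determine its second-order term exactly.

The second result rests on a link with directed polymers. Such a link was noted for the NNC in [6]. For the deletion channel it was developed by Jeong and Pernice [7], who point out that the environment has rank one and does not appear to be exactly solvable. Kim and Lamacraft [8] studied a planted polymer in an i.i.d. environment, numerically and through a formal continuum limit. For unplanted polymers in i.i.d. environments, the weak-disorder scaling limit and free energy are due to [9] and [10]. These results do not cover the NNC, whose environment is both planted and strongly dependent.

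We take the moment exponents of the stochastic heat equation from Das and Tsai [11] and Ghosal and Lin [12]. We also borrow the description of a partition function as the density of a randomly shifted white noise [13], [14], and a second-moment argument in the style of [14], [15].

## II. Notation and Preliminaries

### A. Notation

Information is measured in nats. We write $p_t$ for the centered Gaussian density of variance $t$. Positive constants $c,C$ may depend on the parameters held fixed, but never on $W$.

### B. Channel Model

Let $\mathcal X$ be an alphabet of $q\ge2$ bases and let $\mathcal S=\mathcal X^\tau$. The de Bruijn graph has an edge from $s$ to $s'$ when $s'$ is obtained by dropping the first base of $s$ and appending a base. The input is a walk $S^m$ on this graph. Each $S_i$ is repeated $K_i$ times, where the $K_i\ge1$ are i.i.d. and independent of the input. The resulting $T_m=K_1+\dots+K_m$ symbols pass through a memoryless channel $W$ with output laws $W_s$ on a standard Borel space.

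We assume throughout that $\mathbb E e^{cK}<\infty$ for some $c>0$, and that $K$ has *span one*: the differences of its possible values have greatest common divisor $1$. This covers the Bernoulli and binomial duplications of [1] and the geometric ones of [5], [6]. Put
$$\mu=\mathbb EK,\qquad v=\operatorname{Var}K,\qquad w=v/\mu^3,\qquad \rho=\max_{s,s'}\int\big(\sqrt{dW_s}-\sqrt{dW_{s'}}\big)^2 .$$
We fix $q$, $\tau$ and the law of $K$, and let $\rho\to0$. All error terms are uniform over $W$.

### C. Channel Capacity

For a stationary de Bruijn Markov input whose kernel $P$ is irreducible and aperiodic on its support, let $R(P,W)=\lim_m \frac1m I(S^m;Y^{T_m})$. Define
$$\mathsf C_{\rm erg}=\sup_P R(P,W),\qquad \mathsf C=\lim_{m\to\infty}\frac1m\max_{P_{S^m}} I(S^m;Y^{T_m}).$$
The limits exist by subadditivity. The first quantity is the ergodic-capacity of [1], [3]. The second places no restriction on the input law.

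### D. The Clock and the Noise

It is convenient to index by samples. Let $K_0$ be an independent delay with $\Pr[K_0=j]=\Pr[K>j]/\mu$ for $j\ge0$. The *clock* $a(t)$ is the least $i\ge0$ with $K_0+T_i\ge t$, and $r_t=K_0+T_{a(t)}-t$ is the residual dwell time. Then $(r_t)$ is a stationary, irreducible, aperiodic Markov chain, and $a$ has stationary increments. For a two-sided walk $S$, let $Z_t=S_{a(t)}$, and let $Y_t$ be the output of $W$ on $Z_t$.

The original output consists of the samples $K_0+1,\dots,K_0+T_m$. Disclosing $(K_0,T_m)$ costs $O(\ln m)$ nats, and this segment differs from $Y^{\lfloor\mu m\rfloor}$ in $O(\sqrt m)$ samples on average. Hence, uniformly over inputs, we may replace $I(S^m;Y^{T_m})$ by $I(S;Y^{\lfloor\mu m\rfloor})$ at a cost of $O(\sqrt m)$.

Split the output into blocks $Y_{[j]}=Y_{jb+1}^{(j+1)b}$, and let $\Xi_j=(S_{a(jb)+\cdot}\,,r_{jb})$. Given $\Xi_j$, the block $Y_{[j]}$ is independent of $S$ and of the earlier blocks. Thus
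$$I(S;Y^{Mb})\le\sum_{j<M} I(\Xi_j;Y_{[j]}).\tag{1}$$

We use standard renewal facts. The process $a(t)-t/\mu$ satisfies the invariance principle with variance $w$, we have $\operatorname{Var}a(t)\sim wt$, and $\mathbb E\lambda^{a(t)}$ decays exponentially for $\lambda\in(0,1)$. Also, uniformly in $x$,
$$\Pr[a(t)=x\mid r_0=0]=p_{wt}(x-t/\mu)+o(t^{-1/2}).\tag{2}$$
Indeed, the left side equals $\sum_{j\ge1}\Pr[K\ge j]\Pr[T_{x-1}=t-j]$. Gnedenko's local limit theorem handles $t/(2\mu)\le x\le 2t/\mu$, and Chebyshev's inequality handles the other $x$.

For a random probability vector $\nu$ on $\mathcal S$, let $J(\nu)=I(\nu;Y)$, where $Z$ is drawn from $\nu$ and $Y$ from $W_Z$.

**Lemma II.1.**

(a) Fix a law $\pi$ on $\mathcal S$. Put $\bar W=\sum_s\pi(s)W_s$, and $u_s=dW_s/d\bar W-1$ for $s$ in the support of $\pi$. Then $|u_s|\le C$ and $\int u_s^2\,d\bar W\le C\rho$.

(b) If $U-Z-Y$ is a Markov chain and $Y$ is the output of $W$ on $Z$, then $I(U;Y)\le\rho I(U;Z)$. In particular, $d$ samples carry at most $C\rho d$ nats.

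(c) There is a bounded function $\omega$, independent of $W$ and with $\omega(0+)=0$, such that $|J(\nu)-J(\nu')|\le\rho\,\omega(\mathbb E\|\nu-\nu'\|_1)$ under any coupling.

*Proof.* For (a), we have $0\le 1+u_s\le1/\pi(s)$. So $\int u_s^2\,d\bar W$ is at most a constant times the squared Hellinger distance from $W_s$ to $\bar W$, which is at most $\rho$ by convexity.

Part (b) is the fact that the relative-entropy contraction coefficient of a channel is at most its squared Hellinger diameter [16].

For (c), take $\pi$ uniform. Then $J(\nu)=\mathbb E\Phi(\nu)-\Phi(\mathbb E\nu)$, where $\Phi(\nu)=\int\phi(\sum_s\nu_su_s)\,d\bar W$ and $\phi(x)=(1+x)\ln(1+x)-x$. Let $u_*=\max_s|u_s|$, and suppose $\|\nu-\nu'\|_1\le\delta$. Where $u_*\le\frac12$, the two integrands differ by at most $2\delta u_*^2$. Elsewhere they differ by $o_\delta(1)u_*^2$, by uniform continuity of $\phi$ on bounded sets. By (a), the functions $\Phi/\rho$ share a modulus of continuity, which we may take to be concave. ∎

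### E. Organization of the Paper

Section III treats the two capacities, and Section IV treats a fixed Markov input. A second-moment estimate is deferred to the Appendix.

## III. Capacity of the NNC Under Strong Noise

A *flow* on a directed graph is a probability law on its edges whose two vertex marginals agree. Let $\mathcal P$ be the set of marginals of flows on the de Bruijn graph. It is the convex hull of the uniform laws on simple cycles.

Let $\mathsf C_{\rm cyc}$ be the maximum of $J(\nu)$ over $\mathcal P$-valued $\nu$. By data processing, this is the capacity of the memoryless channel that takes a simple cycle, picks a uniformly random vertex on it, and applies $W$. Let $\mathsf C_{\rm dis}$ be the same maximum under the restriction that the distinct values of $\nu$ have pairwise disjoint supports.

**Theorem III.1.** As $\rho\to0$,
$$\mathsf C=\mu\,\mathsf C_{\rm cyc}+o(\rho),\qquad \mathsf C_{\rm erg}=\mu\,\mathsf C_{\rm dis}+o(\rho).$$

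**Example III.1 (Gaussian noise).** Let $W_s=\mathcal N(\sqrt{\mathsf{snr}}\,f(s),1)$ for a fixed level table $f$. Then $J(\nu)=\frac{\mathsf{snr}}2\operatorname{Var}(\sum_s\nu_sf(s))+o(\mathsf{snr})$. Hence
$$\mathsf C=\tfrac18\,\mu\,(f^+-f^-)^2\,\mathsf{snr}+o(\mathsf{snr}),$$
where $f^+$ and $f^-$ are the largest and smallest averages of $f$ around a cycle. The bound $\mu\mathsf C(W)$ has $\max f-\min f$ in place of $f^+-f^-$.

Let $\mathsf N=\frac1\tau\sum_{j=1}^\tau q^{\gcd(j,\tau)}$ be the number of $q$-ary necklaces of length $\tau$.

**Corollary III.1.** Let $W$ erase each $\tau$-mer with probability $\epsilon$. As $\epsilon\to1$,
$$\mathsf C_{\rm erg}=(1+o(1))\,\mu(1-\epsilon)\ln \mathsf N .$$
The ratio $\mathsf C/\mathsf C_{\rm erg}$ tends to $1$ if $\tau\le2$, and to a limit larger than $1$ if $\tau\ge3$.

*Proof.* Here $\rho=2(1-\epsilon)$ and $J(\nu)=(1-\epsilon)I(\nu;Z)$. For disjoint supports, $I(\nu;Z)=H(\nu)$, and each support contains a cycle. The de Bruijn graph has a set of $\mathsf N$ vertices that meets every cycle [17], [18], and the rotation classes form $\mathsf N$ disjoint cycles. Hence $\mathsf C_{\rm dis}=(1-\epsilon)\ln\mathsf N$.

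The uniform law on rotation classes gives $Z$ the law $Q(s)=1/(\mathsf N\,{\rm rot}(s))$, where ${\rm rot}(s)$ counts the distinct rotations of $s$. By the Kuhn–Tucker conditions, this input attains $\mathsf C_{\rm cyc}$ if and only if the uniform law on every simple cycle has divergence at most $\ln\mathsf N$ from $Q$. Equivalently, the average of $\ln{\rm rot}(s)$ on each simple cycle must be at most the logarithm of its length. This holds for $\tau\le2$. For $\tau\ge3$ it fails on the cycle traced by $(0^{\tau-2}1)^\infty$, which has $\tau-1$ vertices, each with $\tau$ distinct rotations. ∎

*Remark.* For erasures, the bound $\mu\mathsf C(W)$ equals $\mu(1-\epsilon)\ln q^\tau$. In base-$q$ units this is $\tau\mu(1-\epsilon)$; the factor $\tau$ appears to be missing from the corresponding example in [1].

### A. The Upper Bounds

**Proposition III.1.** We have $\mathsf C\le\mu\mathsf C_{\rm cyc}+o(\rho)$ and $\mathsf C_{\rm erg}\le\mu\mathsf C_{\rm dis}+o(\rho)$.

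*Proof.* Fix $b$ in (1). For $t$ in block $j$, let $\nu_t$ be the law of $Z_t$ given $\Xi_j$. Two applications of Lemma II.1(b) give
$$I(\Xi_j;Y_t\mid Y_{jb+1}^{t-1})\le I(\Xi_j;Y_t)+I(Y_t;Y_{jb+1}^{t-1}\mid\Xi_j)\le J(\nu_t)+Cb\rho^2.\tag{3}$$

Write $S'=S_{a(jb)+\cdot}$. Then $\nu_t=\sum_x h(x)\delta_{S'_x}$, where $h$ is the law of $a(t)-a(jb)$ given $r_{jb}$. The two marginals of the edge law $\sum_xh(x)\delta_{(S'_x,S'_{x+1})}$ differ by at most $\sum_x|h(x)-h(x-1)|$. By (2), this tends to zero in probability as $t-jb\to\infty$. By compactness, $\mathbb E\operatorname{dist}(\nu_t,\mathcal P)\to0$, uniformly over inputs. Now apply Lemma II.1(c) in (3), sum over $t$, and let $\rho\to0$ and then $b\to\infty$. This proves the first bound.

For the second, take any sequence of pairs $(P,W)$ with $\rho\to0$. By stationarity it suffices to consider block $0$. Pass to a subsequence along which the law of $(S_0,S_1)$ converges to a flow $F$. The law of $S_0^b$ then converges to that of the stationary Markov chain with flow $F$. That chain splits into closed irreducible classes. Let $\nu$ be the stationary law of the class containing $S_0$, so that $J(\nu)\le\mathsf C_{\rm dis}$.

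Under the limit chain, $\mathbb E\|\nu_t-\nu\|_1\to0$ as $t\to\infty$. To see this, average $h$ over $M$ consecutive shifts. This changes $\nu_t$ by at most $M\sum_x|h(x)-h(x-1)|$, and turns it into a mixture of ergodic averages of length $M$. Each of these is within $o_M(1)$ of $\nu$ in $L^1$. Since $\nu_t$ is a fixed function of $(r_0,S_0^b)$ for $t\le b$, we conclude from (3) and Lemma II.1(c) as before. ∎

### B. Proof of Theorem III.1

The input that attains the bound follows one flow for about $\rho^{-4/5}$ steps before moving to another.

Let $\mathcal G$ be a fixed finite, strongly connected, aperiodic graph with a homomorphism to the de Bruijn graph. Fix a flow $F_0$ that is positive on every edge of $\mathcal G$. Let $F_1,\dots,F_l$ be flows on $\mathcal G$ with disjoint vertex supports, and let $\nu_1,\dots,\nu_l\in\mathcal P$ be the images of their marginals. Let $\nu=\nu_j$ with probability $\alpha_j$. Put $\zeta=\rho^{4/5}$, let $\tilde S$ be the stationary Markov chain with flow
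$$F=(1-\zeta)\sum_j\alpha_jF_j+\zeta F_0,$$
and let $S$ be its image in the de Bruijn graph.

**Lemma III.1.** Uniformly in the $F_j$ and $\alpha_j$, we have $I(\tilde S_0;\tilde S_x)\le C(1-c\zeta)^{2x}$ for $x\ge0$.

*Proof.* Let $\tilde P$ be the transition operator on complex mean-zero functions in $L^2$ of the stationary law. For such a function $h$ and $|z|=1$,
$$\|h\|^2-\operatorname{Re}\big(z\langle\tilde Ph,h\rangle\big)=\tfrac12\sum_{s,s'}F(s,s')|h(s)-zh(s')|^2\ge c\zeta\delta^2,$$
where $\delta$ is the maximum of $|h(s)-zh(s')|$ over edges. All vertices reach a given vertex by walks of one common length $d$. Hence any two values of $h$ differ by at most $2d\delta$, and $\|h\|\le2d\delta$. So the numerical radius of $\tilde P$ is at most $1-c\zeta$.

The numerical radius of a power is at most that power of the numerical radius [19], and the norm is at most twice the numerical radius. Thus $\|\tilde P^x\|\le2(1-c\zeta)^x$. Finally, the mutual information is at most the corresponding $\chi^2$-divergence, which is the squared Hilbert–Schmidt norm of $\tilde P^x$. ∎

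**Proposition III.2.** The input $S$ has information rate at least $\mu J(\nu)-o(\rho)$, uniformly in the $F_j$ and $\alpha_j$.

*Proof.* Let $n=\lceil\rho^{-6/5}\rceil$ and $A=(a(jn))_{jn\le M}$. By the chain rule,
$$I(S;Y^M)=I(\tilde S;Y^M)\ge\sum_{t\le M}\big[I(\tilde S,A;Y_t)-I(Y_t;Y^{t-1})\big]-H(A).\tag{4}$$
Here $H(A)\le\frac Mn\ln(n+1)=M\,o(\rho)$.

Let $V_i$ be the index $j\ge1$ of the support that contains $\tilde S_i$, with $V_i=1$ if there is none. Then $\Pr[V_i\ne V_{i+1}]\le\zeta$. For $jn<t\le(j+1)n$, let $\hat V$ be the value of $V$ at position $a(jn)+\lfloor(t-jn)/\mu\rfloor$. This is a function of $(\tilde S,A)$, and
$$\Pr[\hat V\ne V_{a(t)}]\le C\zeta\sqrt n=O(\rho^{1/5}).$$
So the law of $(\hat V,Z_t)$ is within $O(\rho^{1/5})$ of $\alpha_j\nu_j(s)$ in total variation. Lemma II.1(c) gives $I(\tilde S,A;Y_t)\ge J(\nu)-o(\rho)$.

Next, let $d=\lceil\rho^{-9/10}\rceil$. The last $d$ samples carry at most $C\rho d$ nats about $Z_t$. The clock is independent of $Z_t$, and given the clock, the earlier samples depend on $Z_t$ only through $\tilde S_{a(t-d)}$. By Lemmas II.1(b) and III.1,
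$$I(Y_t;Y^{t-1})\le\rho\, I(Z_t;Y^{t-1})\le C\rho\big(\rho d+\mathbb E(1-c\zeta)^{2a(d)}\big)=o(\rho).$$
Substituting into (4) proves the claim. ∎

*Proof of Theorem III.1.* The upper bounds are Proposition III.1. For the lower bound on $\mathsf C_{\rm erg}$, apply Proposition III.2 with $\mathcal G$ the de Bruijn graph itself.

For $\mathsf C$, let the vertices of $\mathcal G$ be the pairs $(s,\gamma)$ with $s\in\mathcal S$ and $\gamma$ a simple cycle. Join $(s,\gamma)$ to $(s',\gamma')$ whenever $s\to s'$. Let $F_\gamma$ be uniform on the copy of $\gamma$ in $\mathcal S\times\{\gamma\}$. These flows have disjoint supports, and we choose their weights to attain $\mathsf C_{\rm cyc}$. ∎

## IV. Achievable Rates With a Fixed Markov Input

Fix an irreducible, aperiodic kernel $P$ with stationary law $\pi$, and discard the states outside its support. With $u_s$ as in Lemma II.1(a), define
$$\chi(s,s')=\int u_su_{s'}\,d\bar W,\qquad \Gamma=\sum_{j\in\mathbb Z}\mathbb E\,\chi(S_0,S_j).$$
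Equivalently, $\Gamma=\lim_m\frac1m\mathbb E\int(\sum_{i\le m}u_{S_i})^2d\bar W$. We have $0\le\Gamma\le C\rho$.

**Theorem IV.1.** For fixed $P$, as $\rho\to0$,
$$R(P,W)=\frac{\mu^4\,\Gamma^2}{12\,v}+o(\rho^2).$$

**Example IV.1 (Gaussian noise).** In Example III.1, $\Gamma=\mathsf{snr}\,\sigma_f^2+o(\mathsf{snr})$, where $\sigma_f^2=\sum_j\operatorname{Cov}(f(S_0),f(S_j))$. The rate is $\mu^4\sigma_f^4\,\mathsf{snr}^2/(12v)+o(\mathsf{snr}^2)$.

**Example IV.2 (Erasure noise).** Here $\mathbb E\chi(S_0,S_j)=(1-\epsilon)(\operatorname{tr}P^{|j|}-1)$. For i.i.d. uniform bases, $\operatorname{tr}P^j=1$ when $j\ge1$. Hence, as $\epsilon\to1$,
$$R=(1+o(1))\,\frac{\mu^4(q^\tau-1)^2(1-\epsilon)^2}{12v}.$$

*Remark.* Over $\rho^{-2}$ samples, the clock drifts by about $\rho^{-1}$ bases. Correlating the output with the input at all plausible offsets produces a noisy image containing a faint trace of the clock. The proof shows that the mutual information is essentially the divergence between this image and pure noise.

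It suffices to prove the theorem along sequences on which $k=\chi/\rho$ converges. Put
$$g(j)=\mathbb Ek(S_0,S_j),\quad \sigma^2=\lim\Gamma/\rho,\quad\beta^2=\sigma^2/\sqrt w,\quad N=\rho^{-2},\quad \ell=\sqrt{wN},\quad\kappa=(\ln N)^2 .$$
We must show that $R/(\mu\rho^2)\to\beta^4/12$. We work with windows of $n$ samples, where $n/N\to\theta$, and let $\theta\to\infty$ at the end.

Choose $\lambda\in(0,1)$ such that two copies of the chain, from any two states, can be coupled to disagree after $j$ steps with probability at most $C\lambda^j$. We need two standard consequences (see, e.g., [20] for the first).

**(M1)** Suppose that changing $S_x$ changes a function $F(S)$ by at most $c_x$. By coupling, its Doob martingale increments satisfy $|d_i|\le C\sum_{x\ge i}\lambda^{x-i}c_x$. Hence $\operatorname{Var}F\le C\sum c_x^2$, and Azuma's inequality gives $\Pr[|F-\mathbb EF|>y]\le2\exp(-cy^2/\sum c_x^2)$.

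**(M2)** The joint cumulant of bounded functions of $S_{i_1},\dots,S_{i_4}$ is $O(\lambda^{{\rm diam}/3})$, where diam is the diameter of the index set. This follows by splitting the indices at their largest gap. Put $e_s(z)=\mathbb 1\{z=s\}-\pi(s)$. Since $\sum_s\pi(s)u_s=0$, we have $k(z,z')=\sum_{s,s'}k(s,s')e_s(z)e_{s'}(z')$. Expanding covariances into two pairings and a cumulant, and applying Schur's test, gives
$$\operatorname{Var}\sum_{i,j}A_{ij}k(S_i,S_j)\le C\sum_{i,j}A_{ij}^2.\tag{5}$$

### A. Reduction to One Window

A window carries only $O(1)$ nats, so we cannot afford the $\ln N$ nats needed to disclose the clock exactly. We disclose a blurred version of it.

**Lemma IV.1.** Let $U\sim\mathcal N(0,\ell^2)$ be independent of everything else. Put $S^U=S_{\lfloor U\rfloor+\cdot}$ and $h_0=H(S_0)+H(r_0)$. Then
$$I(S^U;Y^n)-h_0-\tfrac12\ln\Big(2+\frac{\operatorname{Var}a(n)}{\ell^2}\Big)\le\frac{nR}\mu\le I(S;Y^n)+h_0 .$$

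*Proof.* The upper bound is (1) with $b=n$, since $(\Xi_j,Y_{[j]})$ has the law of $((S,r_0),Y^n)$.

For the lower bound, let $A=(a(jn)+U_j)_{j<M}$, with independent copies $U_j$ of $U$. Then
$$I(S;Y^{Mn})\ge\sum_{j<M}\big[I(S,A;Y_{[j]})-I(Y_{[j]};Y^{jn})\big]-I(A;a).$$
Shifting $S$ by $\lfloor A_j\rfloor$ shows that $I(S,A;Y_{[j]})\ge I(S^U;Y^n)$. The past and future of $Y$ are independent given $(Z_{jn},r_{jn})$, so $I(Y_{[j]};Y^{jn})\le h_0$. Each increment of $A$ has variance $\operatorname{Var}a(n)+2\ell^2$. The Gaussian bound on differential entropy therefore gives $I(A;a)\le\frac M2\ln(2+\operatorname{Var}a(n)/\ell^2)$. ∎

### B. The Continuum Problem

Let $\mathbf Q_\theta$ be the law of white noise $\xi$ on $(0,\theta)\times\mathbb R$, tested against smooth, compactly supported functions $\varphi$. Let $\mathbf P_\theta$ be the law of
$$\varphi\mapsto\xi(\varphi)+\beta\int_0^\theta\varphi(s,B_s)\,ds,$$
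where $B$ is an independent Brownian motion started at $0$. Define $\mathbf P'_\theta$ in the same way, with $B_0\sim\mathcal N(0,1)$.

**Lemma IV.2.** The density $\mathcal Z=d\mathbf P_\theta/d\mathbf Q_\theta$ exists and, with $s_0=0$,
$$\mathbb E\mathcal Z^2=\sum_{l\ge0}\beta^{2l}\int_{0<s_1<\dots<s_l<\theta}\ \prod_{i=1}^l\frac{ds_i}{\sqrt{4\pi(s_i-s_{i-1})}}<\infty.\tag{6}$$
Moreover, $D(\mathbf P_\theta\|\mathbf Q_\theta)/\theta\to\beta^4/12$ as $\theta\to\infty$, and $D(\mathbf P'_\theta\|\mathbf Q_\theta)\ge D(\mathbf P_{\theta+1}\|\mathbf Q_{\theta+1})-C$, with $C$ independent of $\theta$.

*Proof.* Let $\mathcal Z$ be the total mass at time $\theta$ of the solution of the stochastic heat equation $\partial_sz=\frac12\partial_x^2z+\beta z\xi$ with $z(0,\cdot)=\delta_0$. Its $l$-th Wiener chaos kernel is $\beta^l\prod_{i\le l}p_{s_i-s_{i-1}}(x_i-x_{i-1})$, with $x_0=0$. This gives (6). It also gives
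$$\mathbb E\big[\mathcal Ze^{\xi(\varphi)}\big]=e^{\|\varphi\|^2/2}\,\mathbb E\exp\Big(\beta\int_0^\theta\varphi(s,B_s)\,ds\Big).$$
The right side is the Laplace transform of $\mathbf P_\theta$, so $\mathcal Z$ is the stated density.

By [12, Cor. 1.4 and Prop. 1.8], applied to constant initial data, and by Brownian scaling,
$$\lim_{\theta\to\infty}\frac1\theta\ln\mathbb E\mathcal Z^p=\beta^4\,\frac{p^3-p}{24}\qquad\text{for every }p>0.$$
The functions on the left are convex in $p$, so their derivatives at $p=1$ converge. These derivatives are $\theta^{-1}\mathbb E[\mathcal Z\ln\mathcal Z]$, and the limit is $\beta^4/12$.

Finally, the restriction of $\mathbf P_{\theta+1}$ to times after $1$ is a copy of $\mathbf P'_\theta$. The fields before and after time $1$ are independent given $B_1$. By the chain rule and convexity, the two divergences differ by at most $\mathbb E\,D(\mathbf P_1(\cdot\mid B_1)\|\mathbf Q_1)$. This is at most the logarithm of the second moment of the corresponding Brownian-bridge density. That moment is the series (6) with $\theta=1$ and an extra factor $(1-s_l)^{-1/2}$, which is finite and does not depend on $B_1$. ∎

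### C. Convergence to the Continuum Problem

Suppose $\sigma>0$. For a test function $\varphi$, put $\varphi_{ti}=\varphi\big(t/N,(i-t/\mu)/\ell\big)$, and define the following statistic of $(S,Y^n)$:
$$G(\varphi)=\sum_{t\le n}\gamma_t(Y_t),\qquad\gamma_t=\frac{\beta\rho}{\sigma^2}\sum_i\varphi_{ti}\,u_{S_i}.$$

**Lemma IV.3.** The finite-dimensional laws of $G$ converge

1. to those of $\mathbf P_\theta$, under the law of $(S,Y^n)$;
2. to those of $\mathbf P'_\theta$, under the law of $(S^U,Y^n)$;
3. to those of $\mathbf Q_\theta$, if $Y^n$ is independent of $S$ and is either a channel output or a concatenation of independent copies of $Y^b$, for fixed $b$.

*Proof.* By linearity it suffices to treat one $\varphi$. In each case there is a state process $Z$, with marginals $\pi$ and summable covariances, such that given $(S,Z)$ the $Y_t$ are independent with laws $(1+u_{Z_t})\bar W$. We apply Lindeberg's theorem conditionally on $(S,Z)$.

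Write $\gamma_t=\sum_s\alpha_t(s)u_s$, where $\alpha_t(s)=\beta\rho\sigma^{-2}\sum_i\varphi_{ti}e_s(S_i)$. This sum has $O(1/\rho)$ terms, and $\varphi_{t+1,i}-\varphi_{ti}=O(\rho)$. By (M1) and a union bound, with probability tending to one,
$$|\alpha_t(s)|\le\kappa\rho^{1/2},\qquad|\alpha_{t+1}(s)-\alpha_t(s)|\le\kappa\rho^{3/2}\qquad\text{for all }t\le n\text{ and all }s.\tag{7}$$
On this event the summands $\gamma_t(Y_t)$ are uniformly $o(1)$, and their squared conditional means sum to $O(\kappa^2\rho)$.

*Variance.* The conditional second moments sum to $\sum_t\int\gamma_t^2\,d\bar W+\sum_t\int\gamma_t^2u_{Z_t}\,d\bar W$. The first sum has mean
$$\beta^2\sigma^{-4}\rho^3\sum_{t,i,j}\varphi_{ti}\varphi_{tj}\,g(i-j)\longrightarrow\|\varphi\|^2,$$
because $\rho^3N\ell=\sqrt w$ and $\sum_jg(j)\to\sigma^2$. It is a form of the type in (5), with $O(\rho^{-3})$ nonzero coefficients of size $O(\rho^2)$. So its variance is $O(\rho)$.

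The second sum is a combination, with coefficients $\int u_su_{s'}u_{s''}\,d\bar W=O(\rho)$, of the sums $\sum_t\alpha_t(s)\alpha_t(s')e_{s''}(Z_t)$. Cut time into intervals of length $\lceil\rho^{-1/2}\rceil$ and freeze $\alpha_t$ on each. By (7), the total error is $O(\kappa^2\rho^{1/2})$. The sum of $e_{s''}(Z_t)$ over an interval has $L^1$ norm $O(\rho^{-1/4})$, so the frozen expression is $O(\kappa^2\rho^{1/4})$ in probability. The conditional variance of $G(\varphi)$ therefore tends to $\|\varphi\|^2$ in probability.

*Mean.* The conditional mean is
$$\sum_t\int\gamma_tu_{Z_t}\,d\bar W=\beta\sigma^{-2}\rho^2\sum_{t,i}\varphi_{ti}\,k(S_i,Z_t).$$
In case 3, given $S$ satisfying (7), this is centered with variance $O(\kappa^2\rho)$.

In case 1, condition on the clock. By (5), the variance is at most $C\rho^3\sum_{j\le n}K_j^2$, which tends to zero in probability. The expectation is
$$\frac\beta N\sum_t\varphi\Big(\frac tN,\frac{a(t)-t/\mu}\ell\Big)+o(1).$$
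By the invariance principle, this converges in law to $\beta\int\varphi(s,B_s)\,ds$.

In case 2, $S^U$ has the law of $S$, is independent of $(U,a)$, and satisfies $Z_t=S^U_{a(t)-\lfloor U\rfloor}$. The same argument applies, with $B_0$ the limit of $-U/\ell$. ∎

It remains to show that $G$ captures essentially all the information. Fix $b$ and take $n$ to be a multiple of $b$. Define the event
$$\mathcal A=\Big\{\max_{0\le i\le n}K_i\le\kappa,\ \ \sum_{i=0}^nK_i^2\le2n\,\mathbb EK^2\Big\}.$$
The exponential moment and Chebyshev's inequality give $\Pr[\mathcal A^c]=O(\rho^2)$. Let $\mathbb P^*$ be the law of $(S,Y^n)$ given $\mathcal A$, and put
$$\mathbb Q=P_S\times(P_{Y^b})^{\otimes n/b},\qquad L=d\mathbb P^*/d\mathbb Q.$$
The blocks in $\mathbb Q$ absorb the short-range correlations of the output. The next lemma is proved in the Appendix.

**Lemma IV.4.** For $\sigma\ge0$, we have $\limsup_{\rho\to0}\mathbb E_{\mathbb Q}L^2\le\mathbb E\mathcal Z^2+C_\theta b^{-1/2}$, where $C_\theta$ does not depend on $b$.

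### D. Proof of Theorem IV.1

*Upper bound.* The event $\mathcal A$ is independent of $S$. By Lemma II.1(b),
$$I(S;Y^n)\le I(S;Y^n\mid\mathcal A)+C\rho n\Pr[\mathcal A^c]\le\mathbb E_{\mathbb Q}[L\ln L]+o(1).$$
Let $\mathcal Z'$ be a bounded, continuous, nonnegative function of finitely many coordinates $\xi(\varphi)$. If $\sigma=0$, then $\mathcal Z=1$ and we simply take $\mathcal Z'=1$. We have
$$\mathbb E_{\mathbb Q}(L-\mathcal Z'(G))^2=\mathbb E_{\mathbb Q}L^2-2\,\mathbb E_{\mathbb P^*}\mathcal Z'(G)+\mathbb E_{\mathbb Q}\mathcal Z'(G)^2 .$$
By Lemmas IV.3 and IV.4, the upper limit of this is at most $\mathbb E(\mathcal Z-\mathcal Z')^2+C_\theta b^{-1/2}$.

Now use the inequality $|x\ln x-y\ln y|\le C(|x-y|^{1/2}+|x-y|(x+y))$ for $x,y\ge0$, and let $\mathcal Z'\to\mathcal Z$ in $L^2$. This gives
$$\limsup\mathbb E_{\mathbb Q}[L\ln L]\le D(\mathbf P_\theta\|\mathbf Q_\theta)+C'_\theta b^{-1/8}.$$
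Applying Lemma IV.1 and letting $b\to\infty$, we obtain
$$\limsup\frac R{\mu\rho^2}\le\frac{D(\mathbf P_\theta\|\mathbf Q_\theta)+h_0}\theta .$$

*Lower bound.* We may assume $\sigma>0$. Mutual information is the divergence of the joint law from the product law. By data processing, lower semicontinuity of divergence, and cases 2 and 3 of Lemma IV.3, we have $\liminf I(S^U;Y^n)\ge D(\mathbf P'_\theta\|\mathbf Q_\theta)$. Lemma IV.1 then gives
$$\liminf\frac R{\mu\rho^2}\ge\frac{D(\mathbf P'_\theta\|\mathbf Q_\theta)-h_0-\frac12\ln(2+\theta)}\theta .$$

By Lemma IV.2, both bounds tend to $\beta^4/12=\sigma^4\mu^3/(12v)$ as $\theta\to\infty$. ∎

## V. Conclusion and Future Work

We determined both capacities of the NNC to first order under strong noise, and the rate of every fixed irreducible, aperiodic Markov input to second order. The results are asymptotic. They hold for a fixed memory and a fixed duplication law with span one and exponential tails, and they do not say how small $\rho$ must be for a given pore.

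It would be interesting to find the order of the error term in Theorem III.1, and to describe the passage from the quadratic to the linear regime as the input mixes more slowly. Joint limits in which the sampling rate or $\tau$ grows with the noise also remain open.

## Appendix: Proof of Lemma IV.4

Constants may depend on $\theta$ and, unless stated otherwise, on $b$.

**Step 1: the kernel of a block.** For $z$ in the support of $Z^b$, let $f_z=\prod_{t\le b}(1+u_{z_t}(y_t))$, and let $\bar f=\mathbb Ef_{Z^b}$. The support is finite, so $f_z\le C\bar f$. With integrals and norms taken under $\bar W^{\otimes b}$, put
$$\chi_b(z,z')=\int\frac{(f_z-\bar f)(f_{z'}-\bar f)}{\bar f}.$$
Expanding the product gives $\|\bar f-1\|_2=O(\rho)$ and $\|f_z-\bar f-\sum_tu_{z_t}(y_t)\|_2=O(\rho)$. Removing the denominator changes the integral by at most $C\|f_{z'}-\bar f\|_2\|\bar f-1\|_2$. Hence
$$\chi_b(z,z')=\rho\sum_{t\le b}k(z_t,z'_t)+O(\rho^{3/2}).\tag{8}$$

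Call the vector of clock increments within a block its *pattern*. Let $\bar f_\alpha$ be the mean of $f_{Z^b}$ given the pattern $\alpha$. Each $Z_t$ has law $\pi$ given the clock, so $\|\bar f_\alpha-1\|_2=O(\rho)$. The set $\{\bar f<\frac12\}$ has measure $O(\rho^2)$, and $(\bar f_\alpha-\bar f)^2/\bar f\le C$ on it. By Cauchy–Schwarz,
$$\eta(\alpha,\alpha'):=\int\frac{(\bar f_\alpha-\bar f)(\bar f_{\alpha'}-\bar f)}{\bar f}=O(\rho^2).\tag{9}$$
For independent stationary patterns, $\eta$ has mean zero.

Let $a'$ be an independent copy of the clock, with corresponding event $\mathcal A'$. Put $Z'_t=S_{a'(t)}$ and $\Delta_t=a(t)-a'(t)$. Then
$$\mathbb E_{\mathbb Q}L^2=\mathbb E\big[e^\Psi\mid\mathcal A\cap\mathcal A'\big],\qquad\Psi=\sum_j\psi_j,\quad\psi_j=\ln\big(1+\chi_b(Z_{[j]},Z'_{[j]})\big).\tag{10}$$
In Steps 2 and 3 we fix clocks in $\mathcal A\cap\mathcal A'$. We write $\mathbb E_S$ and $\operatorname{Var}_S$ for the mean and variance over $S$. All estimates are uniform in the clocks.

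**Step 2: a Gaussian bound.** We claim that
$$\mathbb E_Se^\Psi\le(1+o(1))\exp\big(\mathbb E_S\Psi+\tfrac12\operatorname{Var}_S\Psi\big).\tag{11}$$
Extend $\psi_j$ by zero to impossible blocks. Each $\psi_j$ is $O(\rho)$ and depends on at most $2b$ coordinates of $S_0^n$. Each coordinate enters $O(\kappa)$ of the $\psi_j$.

Let $d_{ij}$ be the $i$-th Doob increment of $\psi_j$, and let $d_i=\sum_jd_{ij}$. By (M1),
$$\sum_j|d_{ij}|\le C\kappa\rho,\qquad\sum_i|d_{ij}|\le C\rho .$$
By the Markov property, $d_{ij}$ depends only on $S_{i-1}$, $S_i$, and the coordinates of $\psi_j$. So changing one coordinate moves the vector $(d_i)$ by $O(\kappa\rho)$ in $\ell^1$, and moves $V=\sum_id_i^2$ by $O(\kappa^2\rho^2)$. We have $\mathbb E_SV=\operatorname{Var}_S\Psi$ and $V\le C\kappa^2$. By (M1), the event $\{V>\mathbb E_SV+\sqrt\rho\}$ has probability at most $2\exp(-c/(\kappa^4\rho))$.

Let $\Pi=\prod_i(1+d_i)$. Then $\mathbb E_S\Pi=1$ and $\mathbb E_S\Pi^2\le e^{C\kappa^2}$. Since $\sum_i|d_i|^3=O(\kappa^3\rho)$, we have $e^{\Psi-\mathbb E_S\Psi}\le(1+o(1))\Pi e^{V/2}$. The exceptional event contributes $o(1)$ by Cauchy–Schwarz, and (11) follows.

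**Step 3: the mean and the variance.** Let $\bar{\mathbb E}$ denote expectation when $Z'$ is read from an independent copy of $S$. Let $t$ lie in block $j$. By mixing, every function $F$ of $(Z_{[j]},Z'_{[j]})$ satisfies
$$|\mathbb E_SF-\bar{\mathbb E}F|\le C\|F\|_\infty\lambda^{|\Delta_t|}.$$
Put $k_t=k(Z_t,Z'_t)$ and $m(t,t')=\bar{\mathbb E}[k_tk_{t'}]$. Then $|m(t,t')|\le C_0\lambda^{|a(t)-a(t')|}$, with $C_0$ independent of $b$. Let $\eta_j$ be (9) evaluated at the two patterns of block $j$.

We have $\mathbb E_Sk_t=g(\Delta_t)$, $\bar{\mathbb E}k_t=0$, and $\bar{\mathbb E}\chi_b=\eta_j$. Expand $\psi_j=\chi_b-\frac12\chi_b^2+O(\rho^3)$, and apply the mixing bound to $\chi_b^2$ and to the remainder in (8). With $t,t'$ ranging over block $j$, this gives
$$\mathbb E_S\psi_j=\rho\sum_tg(\Delta_t)+\eta_j-\frac{\rho^2}2\sum_{t,t'}m(t,t')+O\Big(\rho^{5/2}+\rho^{3/2}\sum_t\lambda^{|\Delta_t|}\Big).\tag{12}$$

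By (8) and (M1), $\Psi-\rho\sum_tk_t$ has variance $O(\kappa^2\rho)$, while $\rho\sum_tk_t$ has variance $O(\kappa^2)$. Thus $\operatorname{Var}_S\Psi=\rho^2\operatorname{Var}_S\sum_tk_t+o(1)$.

As in (M2), $\operatorname{Cov}_S(k_t,k_{t'})$ is the sum of $m(t,t')$, a crossed pairing, and a cumulant. The crossed pairing is $O(\lambda^x)$, where $x=|a(t)-a'(t')|+|a'(t)-a(t')|$. Both clocks are nondecreasing, so $|a(t)-a(t')|\le x$, and the four indices have diameter at most $2x$. That diameter is also at least $\frac12(|\Delta_t|+|a(t)-a(t')|)$. Therefore
$$\operatorname{Cov}_S(k_t,k_{t'})=m(t,t')+O\big(\lambda^{(|\Delta_t|+|a(t)-a(t')|)/6}\big).\tag{13}$$
Summed over $t'$, the error is $O(\kappa\lambda^{|\Delta_t|/6})$.

When we combine (12) and (13), the terms $m(t,t')$ with $t,t'$ in the same block cancel. We obtain
$$\mathbb E_S\Psi+\tfrac12\operatorname{Var}_S\Psi\le\rho\sum_{t\le n}\tilde g(\Delta_t)+\sum_j\eta_j+\Theta+o(1),\tag{14}$$
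where
$$\tilde g(x)=g(x)+C(\sqrt\rho+\kappa\rho)\lambda^{|x|/6},\qquad\Theta=C_0\rho^2\sum_{t,t'\text{ in different blocks}}\lambda^{|a(t)-a(t')|}.$$

**Step 4: the last two terms.** We now average over the clocks. By (9), $\sum_j\eta_j$ is bounded. It tends to zero in probability, because $\eta$ has mean zero and the frequencies of the finitely many pattern pairs converge by the ergodic theorem.

On $\mathcal A$, we have $\Theta\le C\rho^2\sum_iK_i^2\le C$. At most $2nd/b$ ordered pairs at lag $d$ lie in different blocks, so
$$\mathbb E\Theta\le\frac Cb\sum_{d\ge1}d\,\mathbb E\lambda^{a(d)}\le\frac Cb .$$
The constants in these two bounds do not depend on $b$. Hence
$$\limsup\big\|\mathbb 1_{\mathcal A\cap\mathcal A'}\big(e^{\sum_j\eta_j+\Theta}-1\big)\big\|_2\le Cb^{-1/2},\tag{15}$$
with $C$ independent of $b$.

**Step 5: collisions of the clocks.** Let $\iota_t=\mathbb 1\{r_t,r'_t\le\kappa\}$ and $\Lambda=\rho\sum_{t\le n}\iota_0\iota_t\,\tilde g(\Delta_t)$. On $\mathcal A\cap\mathcal A'$, this is the first term on the right of (14).

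Condition on both clocks and their residuals up to a time $t$ with $\iota_t=1$. By (2), for every $x$ and $d\ge0$, the conditional probability that $\Delta_{t+d}=x$ is at most $C(1+(d-\kappa)^+)^{-1/2}$. Expand $\Lambda^l$ over ordered times, and insert the weight $e^{-yd/N}$ on each gap $d$. For every $y\ge1$, this gives
$$\frac{\mathbb E|\Lambda|^l}{l!}\le e^{yn/N}\big(C\kappa\rho+Cy^{-1/2}\big)^l.$$
Taking $y$ large shows that the series for $\mathbb Ee^\Lambda$ and $\mathbb Ee^{2\Lambda}$ are dominated by convergent geometric series.

Fix $l$. By the same probability bound, tuples of times with some gap at most $\delta N$ contribute $O(\sqrt\delta)+o(1)$ to $\mathbb E\Lambda^l$. For gaps $\delta N\le d\le n$, and for bounded $\Delta_t$ and $x$, (2) shows that the conditional probability of $\{\Delta_{t+d}=x,\ \iota_{t+d}=1\}$ is $(1+o(1))(4\pi wd)^{-1/2}$. Since $|\tilde g(x)|\le C\lambda^{|x|/6}$ and $\sum_x\tilde g(x)\to\sigma^2$, it follows that $\mathbb E\Lambda^l/l!$ tends to the $l$-th term of (6).

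Hence $\mathbb Ee^\Lambda\to\mathbb E\mathcal Z^2$. Likewise, $\mathbb Ee^{2\Lambda}$ tends to the series (6) with $\beta^2$ doubled, which does not depend on $b$.

Finally, (10), (11), (14) and Cauchy–Schwarz give
$$\mathbb E_{\mathbb Q}L^2\le(1+o(1))\Big(\mathbb Ee^\Lambda+\|e^\Lambda\|_2\,\big\|\mathbb 1_{\mathcal A\cap\mathcal A'}\big(e^{\sum_j\eta_j+\Theta}-1\big)\big\|_2\Big),$$
and (15) completes the proof. ∎
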